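# LDPC Codes with Nearly Minimal Memory under Peeling Decoding on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling law of Olmos and Urbanke predicts that a regular spatially-coupled LDPC code needs on the order of $\Delta^{-2}$ bits per position to operate at distance $\Delta$ from its erasure threshold. We determine, up to logarithmic factors, how far this requirement can be lowered when the degrees and the coupling pattern are free. The memory of a parity-check matrix is the largest number of rows that straddle a cut between consecutive columns. For a fixed erasure probability, small $\Delta$ and a target failure probability $p$, we construct an irregular, unpunctured LDPC code with rate within $\Delta$ of capacity and memory $O(\Delta^{-1}\log^6(1/\Delta)\log(1/(\Delta p)))$. Peeling decoding of this code fails with probability at most $p$. For small $p$, memory $\Omega(\Delta^{-1}\log(1/p))$ is necessary even under maximum-likelihood decoding. The construction couples short positions through checks whose spans follow an inverse-square law, so a few checks span the whole chain. The constants are far from practical.

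## I. Introduction

Spatially-coupled low-density parity-check (SC-LDPC) codes approach the capacity of the binary erasure channel (BEC) under iterative decoding, provided that the positions of the chain are large enough [2]. Olmos and Urbanke [1] studied how large they must be. They modeled the number of degree-one checks seen by the peeling decoder (PD) as an Ornstein-Uhlenbeck process. For the regular $(l,r,L)$ ensemble with $M$ bits per position, at distance $\Delta$ below its threshold, they predicted a block error probability that decays like $\exp(-cM\Delta^2)$.

This law is heuristic, but simulations support it. It has been extended to protographs [3] and refined to cover two decoding waves and window decoding [4]; see [5] for a recent survey. These versions also call for $M$ of order $\Delta^{-2}$. In [1, Secs. IV-A and V-D], the authors consider stretched coupling patterns and raise the problem of optimizing the pattern at fixed rate. They caution that the gain may be small, since the parameter it controls enters their law only as a prefactor.

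In the present work we let both the degrees and the pattern vary. A fair comparison must then charge for long edges. Call a row of a parity-check matrix *open* at a cut between two consecutive columns if it has a one on each side. The *memory* $\nu$ of the matrix is the largest number of rows open at any cut. It is the number of partial sums that a syndrome former must store, and the code has a trellis with at most $2^\nu$ states. A typical $(l,r,L)$ code with fixed degrees has $\nu=\Theta(M)$.

Fix the erasure probability $\epsilon$. Let $\nu^*(\Delta,p)$ be the least memory of a code with rate at least $1-\epsilon-\Delta$ on which the PD fails with probability at most $p$. We prove that, for sufficiently small $\Delta$ and $p$,

$$
\frac{c}{\Delta}\log\frac1p\;\le\;\nu^*(\Delta,p)\;\le\;\frac{C}{\Delta}\,\log^6\frac1\Delta\,\log\frac1{\Delta p}.\tag{1}
$$

Thus the right power of $1/\Delta$ is one rather than two. The upper bound is our contribution. The codes that attain it have no punctured bits and have $O(\log^2(1/\Delta))$ ones per column on average. They are irregular, contain degree-one variable nodes, and are designed for the given $\epsilon$, $\Delta$ and $p$.

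The lower bound is a finite-length form of Viterbi's converse for convolutional codes [6]. Comparable memory is known to suffice with maximum-likelihood (ML) decoding. For instance, the windowed and banded matrices of [7], [8] are solved by Gaussian elimination, at a cost per bit polynomial in $1/\Delta$. Tornado, LT and Raptor codes [9]–[11] are decoded by peeling, and LT codes need only a nearly quadratic length. However, a constant fraction of their checks range over a constant fraction of the block. To our knowledge, no published LDPC construction has been shown to work under peeling with memory $o(\Delta^{-2})$.

An analysis in the limit $M\to\infty$ at fixed $\Delta$, whether by density evolution or by error exponents, does not give (1). When $p=\Delta$, our positions have only about $1/\Delta$ bits. The erasure fraction of a position then fluctuates by about $\sqrt\Delta$, far more than the gap. We show that the coupling averages these fluctuations over all scales, even though the decoder samples them adaptively.

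Several ingredients come from earlier work.

- Heavy-tailed degrees, a small excess of high-degree checks and a clean-up code are ideas from [9]–[11].
- Self-matched degree distributions appear in [12], and our rule for drawing edges is that of [13].
- Erasure codes built on a hierarchy of bundles were studied by Edmonds and Luby [14]. Our coupling operator is of Dyson's hierarchical type [15].
- We describe peeling on a Poisson hypergraph [16] through Sellke's exponential thresholds [17].
- The comparison recursion of Section IV is borrowed from the physics of an elastic interface pulled by a weak spring [18].

Section II constructs the ensemble. Section III describes the PD and its mean evolution, and Section IV controls the fluctuations. Section V proves (1), and Section VI lists open questions. Two calculations are deferred to the appendices.

## II. Construction of the Code Ensemble

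Throughout, $\epsilon\in(0,1)$ is fixed. The constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $\epsilon$. Logarithms are natural unless a base is shown.

Choose integers $J\ge32$ and $\Lambda\ge1$, and put

$$
L=2^J,\qquad \delta=1/L,\qquad M=2^{13}\Lambda J^4L.\tag{2}
$$

The chain has positions $u=1,\dots,L$. For $0\le j\le J$, partition them into consecutive *dyadic intervals of order $j$*, each with $2^j$ positions. Define

$$
\omega_j=2^{-j}\ \ (1\le j<J),\qquad \omega_J=2^{1-J},\qquad \mu_d=\frac1{d^2}+\frac{2\delta}{d}\ \ (1\le d\le L).
$$

Then $\sum_j\omega_j=1$ and $\sum_j2^j\omega_j=J+1$. A code is generated as follows, with all random choices independent.

1. **Source bits.** For each position and each integer $w\ge1$, create a Poisson number of bits of *weight* $w$, with mean $Me^{-\delta w}/(\epsilon w^2)$. Write $w_v$ for the weight of bit $v$.

2. **Parity bits.** For each dyadic interval $I$ of order $j\ge1$ and each $d\le L$, create a Poisson number of parity bits, with mean $\omega_j2^jM\mu_d/(1-\epsilon)$. Each selects every source bit $v$ in $I$ independently with probability $1-\exp(-dw_v/(2^jM))$. One row of the matrix equates the parity bit to the sum of the selected bits. The parity bit is placed at the last position of $I$.

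3. **Local checks.** Put $N_0=\lceil4M/\epsilon\rceil$ and $s_0=8\delta M$. Appendix A gives a matrix with $N_0$ columns, column weight $O(J)$ and $O(\delta MJ)$ rows, on which the PD corrects any $s_0$ erasures. Impose it on the source bits of each position, deleting unused columns. Discard the sample if some position has more than $N_0$ source bits.

All source and parity bits are transmitted, and the columns are ordered by position. About a fraction $2^{-j}$ of the checks range over $2^j$ positions. This is the dyadic form of an inverse-square law for the span.

### A. Rate, memory and density

**Lemma 1.** *If $J$ exceeds a constant depending on $\epsilon$, then with probability at least $3/4$ the sample is not discarded and has the following properties.*

I) *Each position lies in the intervals of $O(MJ)$ parity bits, and the memory is $O(MJ)$.*

II) *The length is $n=\Theta(ML)$, and the rate is at least $1-\epsilon-O(\delta J)$.*

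III) *The matrix has $O(nJ^2)$ ones.*

*Proof.* A Poisson variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$. The number of source bits at a position has mean at most $2M/\epsilon$. Since $\sum_d\mu_d\le2$, the number of parity bits whose interval contains that position has mean at most $2M(J+1)/(1-\epsilon)$. By a union bound, with probability tending to one as $J\to\infty$, no position exceeds twice either bound. A row that is open just after a column at position $u$ is either a local check of $u$ or has $u$ in its interval. This proves I).

The expected total numbers of source and parity bits are

$$
\frac{ML}{\epsilon}\Big(\frac{\pi^2}6+O(\delta J)\Big)\quad\text{and}\quad\frac{ML}{1-\epsilon}\Big(\frac{\pi^2}6+O(\delta J)\Big).
$$

By Chebyshev's inequality, both totals are within $\delta ML$ of their means, except with probability $O(L/M)=O(J^{-4})$. The dimension is at least the number of source bits minus the $O(\delta MLJ)$ local checks. This proves II).

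A parity bit with parameter $d$ selects on average at most $(d/\epsilon)\sum_we^{-\delta w}/w=O(dJ)$ source bits. Since $\sum_dd\mu_d=O(J)$, the expected number of ones is $O(MLJ^2)$. Markov's inequality bounds the actual number by $O(MLJ^2)$ with probability at least $7/8$, which gives III). ∎

## III. Peeling Decoding and Its Mean Evolution

The outcome of the PD does not depend on its schedule. We first use only the rows from step 2 whose parity bit was received. The local checks and the erased parity bits are left until Section V. Probabilities in this section and the next are over steps 1 and 2 and the channel, without any discarding.

### A. Description of the decoder in terms of levels

Condition on the source bits and on the set $V$ of erased ones. Each usable row has a set $T\subseteq V$ of erased neighbors. The numbers of rows with the various sets $T$ are independent Poisson variables. For $v\in Y\subseteq V$, let $\lambda_v(Y)$ be the expected number of rows with $T\cap Y=\{v\}$.

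Starting from $Y_0=V$, the decoder obtains $Y_{i+1}$ from $Y_i$ by deleting every $v$ for which some row has $T\cap Y_i=\{v\}$.

**Lemma 2.** *Let $\xi_v$, $v\in V$, be independent exponential variables of mean one. The sequence $(Y_i)$ has the same law as the sequence defined by $Y_0=V$ and*

$$
Y_{i+1}=\{v\in Y_i:\xi_v\ge\lambda_v(Y_i)\}.
$$

*Proof.* Fix a candidate trajectory $V=Y_0\supsetneq\dots\supsetneq Y_\tau=Y_{\tau+1}$. Let $i(v)$ be the last index $i\le\tau$ with $v\in Y_i$. The families

$$
\mathcal T_{v,i}=\{T:T\cap Y_i=\{v\}\},\qquad i\le i(v),
$$

increase with $i$. The decoder follows the trajectory exactly when the following conditions hold.

- For each $v\in Y_\tau$, the family $\mathcal T_{v,\tau}$ contains no row. This has probability $e^{-\lambda_v(Y_\tau)}$.
- For each $v\notin Y_\tau$, the first of its families to contain a row is $\mathcal T_{v,i(v)}$. This has probability $e^{-\lambda_v(Y_{i(v)-1})}-e^{-\lambda_v(Y_{i(v)})}$, where $\lambda_v(Y_{-1})=0$.

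Suppose that $v\ne v'$ and $i(v)\le i(v')$. Every member of $\mathcal T_{v',i(v')}$ contains $v'$, and no member of $\mathcal T_{v,i(v)}$ does. The conditions for different bits are therefore independent. The exponential variables give the same product of probabilities. ∎

We work with the second sequence from now on. Let $Y$ be its final set, and let $y_u$ be the total weight of the bits of $Y$ at position $u$, divided by $M$.

Let $A_j$ be the operator on $\mathbb R^L$ that replaces each coordinate by the average over its dyadic interval of order $j$. The *coupling operator* is

$$
K=\sum_{j=1}^J\omega_jA_j.
$$

Functions and inequalities apply to vectors coordinatewise, a scalar stands for a constant vector, and $\|\cdot\|$ is the maximum norm. Define

$$
g(s)=-\log(1-e^{-s}),\qquad h(s)=\delta+\sum_{d=1}^Ld\mu_de^{-ds},\qquad \Psi=g\circ h.
$$

The function $g$ is decreasing and is its own inverse. The function $h$ is decreasing and convex. Hence $\Psi$ is increasing, and $\Psi\le g(\delta)$.

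Take $v\in Y$ at position $u$, and a row with parameters $(j,d)$ whose interval contains $u$. This row meets $Y$ exactly in $v$ with probability

$$
\big(e^{dw_v/(2^jM)}-1\big)e^{-d(A_jy)_u}\ \ge\ \frac{dw_v}{2^jM}\,e^{-d(A_jy)_u}.
$$

Summing over rows and applying Jensen's inequality gives

$$
\lambda_v(Y)\ge w_v\big(h((Ky)_u)-\delta\big).\tag{3}
$$

Define the *level* of an erased source bit by $\zeta_v=g(\delta+\xi_v/w_v)$, and put

$$
F_u(s)=\frac1M\sum_{v\in V\text{ at }u}w_v\,\mathbf 1[\zeta_v\le s].
$$

Set $z=\Psi(Ky)$. By (3), every bit of $Y$ at position $u$ has level at most $z_u$. Thus $y\le F(z)$, and

$$
0\le z\le g(\delta),\qquad z\le\Psi(KF(z)).\tag{4}
$$

It suffices to show that every solution of (4) is small.

### B. Mean evolution

Now remove the conditioning on the source bits and on $V$. The pairs $(w_v,\zeta_v)$ form independent Poisson processes at the different positions. For $s\le g(\delta)$, the expected number of erased source bits at one position with weight $w$ and level at most $s$ is

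$$
M(1-e^{-s})^w/w^2.\tag{5}
$$

Multiplying by $w/M$ and summing over $w$ gives $\mathbb EF_u(s)=s$. The mean evolution is therefore governed by $\Psi$ alone.

**Lemma 3.** *For $s\ge\delta$, we have $\Psi(s)\le s-\log(1+\delta e^s/4)$.*

*Proof.* Put $x=1-e^{-s}\ge\delta/2$. Use $g(s)=\sum_{d\ge1}e^{-ds}/d$, and $1/d\le\delta$ for $d>L$. Then

$$
h(s)-g(s)\ \ge\ \delta+\delta\,\frac{1-x}{x}\,(2-3e^{-Ls})\ \ge\ \frac{\delta}{2x}.
$$

Hence $e^{-h(s)}\le xe^{-\delta/(2x)}\le x-\delta/4$. It follows that $\Psi(s)\le-\log(e^{-s}+\delta/4)$. ∎

For $s$ of order one, this margin is of order $\delta$, while $F_u(s)-s$ is of order $M^{-1/2}$. In the regime of interest, the noise at a single position is much larger than the margin.

## IV. Fluctuations around the Mean Evolution

We divide decoding into $O(J)$ stages. The following proposition describes one stage, and its proof occupies this section.

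**Proposition 1.** *Fix $q$ with $4\delta<q\le g(\delta)$, and put $\ell=1-e^{-q}$. With probability at least $1-12Le^{-\Lambda}$, every solution of (4) with $z\le q$ satisfies $z\le q-\ell/8$.*

### A. A comparison recursion

Put $Q=[q-\ell/2,q]$, and let $t=q-\ell/4$ be its midpoint. Both $\ell$ and $1-\ell$ are at least $\delta/2$. Hence $\delta e^q\le2$, and

$$
\frac{\delta e^q}{4\ell}=\frac{\delta}{4\ell(1-\ell)}\in[\delta,1].
$$

We can therefore choose $\kappa=2^{-k}$, with $1\le k\le J$, such that

$$
\frac{\delta e^q}{8\ell}\le\kappa\le\frac{\delta e^q}{4\ell}.\tag{6}
$$

We claim that

$$
\min\{q,\Psi(s)\}\le t+(1-\kappa)(s-t)\qquad\text{for all }s\ge t-\ell/2.\tag{7}
$$

Lemma 3 applies in this range, because $t-\ell/2\ge q/4>\delta$. There are three cases.

- If $s\le t$, then (7) follows from $\Psi(s)\le s$.
- If $t\le s\le t+\ell/2$, then $e^s\ge3e^q/4$. Thus $s-\Psi(s)\ge\log(1+3\delta e^q/16)\ge\delta e^q/8\ge\kappa(s-t)$.
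- If $s\ge t+\ell/2$, the right side of (7) is at least $q$, since $\kappa\le1/2$.

For the rest of the stage, consider only bits of level at most $q$. Call such a bit *light* if its weight is at most $W=\lceil Je^q\rceil$. For $s\in Q$, define

$$
\widetilde F_u(s)=F_u(q)-\frac1M\sum_{v\text{ light at }u}w_v\,\mathbf 1[\zeta_v>s].
$$

Then $\widetilde F_u\ge F_u$ on $Q$. For real $s$, let $[s]$ be the point of $Q$ nearest to $s$, and put

$$
B_u(s)=\widetilde F_u([s])-[s].
$$

The function $B_u$ is bounded, and $s\mapsto s+B_u(s)$ is nondecreasing and right-continuous. Consider the recursion

$$
z^{(0)}=q+\|B(q)\|/\kappa,\qquad z^{(i+1)}=t+(1-\kappa)K\big(z^{(i)}+B(z^{(i)})-t\big).\tag{8}
$$

The update is monotone and $z^{(1)}\le z^{(0)}$, so the sequence decreases. Since $B\ge-q$, it stays above $t-q/\kappa$. By right-continuity, its limit $z^*$ satisfies

$$
z^*-t=(1-\kappa)K(z^*-t+b),\qquad b=B(z^*).\tag{9}
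$$

We will show that $z^*$ is close to $t$ and that it dominates the solutions in Proposition 1.

### B. Averages of the noise

For a light bit $v$ and $s\in Q$, put

$$
\chi_v(s)=\mathbf 1[\zeta_v>s],\qquad a_v(s)=w_v\int_s^q\frac{\mathbf 1[\zeta_v\le r]}{e^r-1}\,dr.
$$

Summing over the light bits at position $u$, define

$$
N_u(s)=\frac1M\sum_vw_v\big(\chi_v(s)-a_v(s)\big),\qquad S_u(s)=\frac{\sum_vw_v^2\,\mathbf 1[\zeta_v\le s]}{M(e^s-1)}.
$$

These definitions give, for every real $s$,

$$
B_u(s)=B_u(q)-N_u([s])-\Theta_u(s),\qquad \Theta_u(s)=\int_{[s]}^q\big(S_u(r)-1\big)\,dr.\tag{10}
$$

The three terms are an initial value, a martingale as $s$ decreases, and a Lipschitz drift. Put

$$
\eta=\frac{2^{-k/2}}{32J}.
$$

**Lemma 4.** *With probability at least $1-12Le^{-\Lambda}$, the following hold for all $0\le j\le k$:*

a) $\|A_jB(q)\|\le\eta\ell\,2^{-j/2}$;

b) $\|A_jS(s)-1\|\le9\eta\,2^{-j/2}$ *for every* $s\in Q$;

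c) $\|A_jN([z^*])\|\le\eta\ell\,2^{-j/2}$.

The proof is in Appendix B. In c), the vector $z^*$ depends on the noise. Averaging still gains the factor $2^{-j/2}$ because (8) reaches $z^*$ without inspecting the levels below it.

### C. Bounding the fixed point

Assume the conclusions of Lemma 4, and define

$$
\beta=\max_{0\le j\le k}2^{j/2}\|A_jb\|.
$$

We first bound the variation of $z^*$ in terms of $\beta$. For $i<k$, the operator $K$ commutes with the projection $A_i-A_{i+1}$ and acts on its range as multiplication by $\sum_{j\le i}\omega_j=1-2^{-i}$. Applying this projection to (9) gives

$$
\|(A_i-A_{i+1})z^*\|\le2^i\|(A_i-A_{i+1})b\|\le2^i\|A_ib\|\le2^{i/2}\beta.\tag{11}
$$

The operator $K$ also commutes with $A_k$ and has norm one. So (9) gives

$$
\|A_kz^*-t\|\le\|A_kb\|/\kappa\le2^{k/2}\beta.
$$

Adding these estimates yields

$$
\|z^*-t\|\le\beta\sum_{i=0}^k2^{i/2}\le4\cdot2^{k/2}\beta.\tag{12}
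$$

Next we use (11) to bound $\beta$. For a dyadic interval $I$ of order $i\le k$, let $\Theta_I$ be the average of the functions $\Theta_u$, $u\in I$. By Lemma 4 b), it has Lipschitz constant at most $9\eta2^{-i/2}$, and its absolute value is at most $5\eta\ell2^{-i/2}$.

Let $z_I^*$ be the average of $z^*$ over $I$. Let $G_i$ be the vector that equals $\Theta_I(z_I^*)$ on each interval $I$ of order $i$. In particular, $G_0=\Theta(z^*)$. On an interval $I$ of order $i+1$ with halves $I'$ and $I''$, the vector $A_{i+1}G_i-G_{i+1}$ equals

$$
\tfrac12\big[\Theta_{I'}(z^*_{I'})-\Theta_{I'}(z^*_I)\big]+\tfrac12\big[\Theta_{I''}(z^*_{I''})-\Theta_{I''}(z^*_I)\big].
$$

Hence, by (11),

$$
\|A_{i+1}G_i-G_{i+1}\|\le9\eta2^{-i/2}\cdot2^{i/2}\beta=9\eta\beta.
$$

This is where the inverse-square pattern is used: it makes the error the same at every scale. Telescoping over $i<j$ gives

$$
\|A_jG_0\|\le\|G_j\|+9j\eta\beta\le5\eta\ell2^{-j/2}+9J\eta\beta.
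$$

Combine this with (10) and Lemma 4 a), c). Multiplying by $2^{j/2}$ and maximizing over $j\le k$, we obtain

$$
\beta\le7\eta\ell+9J\eta2^{k/2}\beta=7\eta\ell+\tfrac9{32}\beta.
$$

Thus $\beta\le10\eta\ell$, and (12) gives

$$
\|z^*-t\|\le\frac{40\ell}{32J}\le\frac\ell8.\tag{13}
$$

### D. Completion of the stage

Let $z\le q$ solve (4). We prove by induction that $z\le z^{(i)}$ for every $i$. This is clear for $i=0$.

By (13), $z^{(i)}\ge z^*\ge t-\ell/8$, so $[z^{(i)}]=\min\{q,z^{(i)}\}$. If $z\le z^{(i)}$, then $z\le[z^{(i)}]$, and therefore

$$
KF(z)\le K\widetilde F([z^{(i)}])\le K\big(z^{(i)}+B(z^{(i)})\big)=:y^{(i)}.
$$

Also $t+(1-\kappa)(y^{(i)}-t)=z^{(i+1)}\ge t-\ell/8$, which implies $y^{(i)}\ge t-\ell/4$. We may thus apply (7) to $y^{(i)}$. Together with (4), it gives

$$
z\le\min\{q,\Psi(y^{(i)})\}\le z^{(i+1)}.
$$

In the limit, $z\le z^*\le t+\ell/8=q-\ell/8$. This proves Proposition 1. ∎

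## V. Scaling of the Memory with the Gap to Capacity

### A. Error probability of the ensemble

**Theorem 1.** *Fix $\epsilon\in(0,1)$. For all sufficiently small $\Delta>0$ and all $p\in(0,1)$, there is a binary parity-check matrix with the following properties.*

1. *Its code has rate at least $1-\epsilon-\Delta$.*
2. *When all bits are sent over the BEC($\epsilon$), the PD fails with probability at most $p$.*
3. *It has $O(\log^2(1/\Delta))$ ones per column on average.*
4. *Its memory and length satisfy*

$$
\nu=O\Big(\frac1\Delta\log^6\frac1\Delta\,\log\frac1{\Delta p}\Big),\qquad n=O\Big(\frac1{\Delta^2}\log^6\frac1\Delta\,\log\frac1{\Delta p}\Big).
$$

*Proof.* Put $q_0=g(\delta)\le J$ and $q_{i+1}=q_i-(1-e^{-q_i})/8$. Since $1-e^{-q}\ge\frac12\min\{q,1\}$, the sequence is at most $4\delta$ after at most $32J$ steps. Apply Proposition 1 at each $q_i>4\delta$. Except with probability $384JLe^{-\Lambda}$, every solution of (4) satisfies $z\le4\delta$. In that case every bit of $Y$ has level at most $4\delta$.

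By (5), the number of bits at one position with level at most $4\delta$ is Poisson with mean at most $4\delta M$. It exceeds $s_0=8\delta M$ with probability at most $e^{-4\delta M/3}\le e^{-\Lambda}$. By Lemma 2, the decoder therefore leaves at most $s_0$ unknown source bits at every position, except with probability $400JLe^{-\Lambda}$.

By Markov's inequality, with probability at least $1/2$ the sample is such that this exceptional event has channel probability at most $800JLe^{-\Lambda}$. With probability at least $1/4$, the sample also satisfies Lemma 1. Fix such a sample. Outside the exceptional event, the local checks recover the remaining source bits. Each erased parity bit is then recovered from its own row.

Choose the least admissible $J$ for which the rate loss $O(J2^{-J})$ in Lemma 1 is at most $\Delta$. Then $J=\Theta(\log(1/\Delta))$ and $L=\Theta(J/\Delta)$. Choose

$$
\Lambda=\lceil\log(800JL/p)\rceil=O\big(\log(1/(\Delta p))\big).
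$$

By (2) and Lemma 1, $\nu=O(MJ)=O(\Lambda J^6/\Delta)$ and $n=\Theta(ML)=\Theta(\Lambda J^6/\Delta^2)$. ∎

The PD processes each edge a bounded number of times, so decoding takes $O(\log^2(1/\Delta))$ operations per bit. If punctured bits are allowed, the long edges can be removed.

**Corollary 1.** *The code of Theorem 1 has a Tanner graph with additional punctured bits in which every edge joins nodes at the same or adjacent positions. Each position has $O(\Delta^{-1}\log^6(1/\Delta)\log(1/(\Delta p)))$ nodes, counting punctured bits and checks. The PD on this graph fails with probability at most $p$.*

*Proof.* Replace each row with interval $\{u_1,\dots,u_2\}$ by the checks

$$
x_u=x_{u-1}+(\text{sum of the row's source bits at position }u),\qquad u_1\le u\le u_2.
$$

Here $x_{u_1-1}=0$, the bit $x_{u_2}$ is the row's parity bit, and the other $x_u$ are new punctured bits. Place $x_u$ and its check at position $u$. By Lemma 1, each position has $O(MJ)$ nodes.

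Whenever the original row has exactly one unknown bit, the PD recovers that bit by computing the partial sums from the ends of the interval. So it can reproduce every original decoding step. Once the source bits are known, it recovers all the $x_u$. ∎

### B. A lower bound for all parity-check matrices

The following is a nonasymptotic version of the classical reduction from convolutional codes to block codes [6].

**Theorem 2.** *Let $0<\Delta\le(1-\epsilon)/6$ and $\nu\ge1$. Suppose that a parity-check matrix with $n$ columns has memory at most $\nu$ and defines a code of rate at least $1-\epsilon-\Delta$. On the BEC($\epsilon$), the received bits fail to determine the codeword with probability at least*

$$
1-\big(1-ce^{-C\nu\Delta}\big)^{\lceil n\Delta^2/(4\nu)\rceil}\ \ge\ ce^{-C\nu\Delta}.
$$

*Proof.* Put $m=\lceil\nu/\Delta\rceil$. Cut the columns into $r=\max\{1,\lfloor n/m\rfloor\}$ consecutive segments, of lengths $n_i<2m\le4\nu/\Delta$. Replace every row by its restrictions to the segments. A row that is open at $a$ of the boundaries raises the rank by at most $a$. So the rank rises by at most $(r-1)\nu\le n\Delta$.

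The resulting subcode is a direct sum of codes on the segments. Their dimensions satisfy $\sum_ik_i\ge n(1-\epsilon-2\Delta)$. Call a segment *rich* if $k_i\ge n_i(1-\epsilon-3\Delta)$. Since $k_i\le n_i$, the rich segments have total length at least $n\Delta$. Hence there are at least $\lceil n\Delta^2/(4\nu)\rceil$ of them.

Let $\mathcal E$ be the event that a given rich segment has more than $n_i(\epsilon+3\Delta)$ erasures. On $\mathcal E$, fewer than $k_i$ of its bits are received, so a nonzero codeword is supported on the erasures.

Put $\epsilon'=\epsilon+3\Delta+n_i^{-1/2}$. If $\epsilon'>1$, then $n_i<4/(1-\epsilon)^2$ and $\Pr_\epsilon(\mathcal E)\ge\epsilon^{n_i}\ge c$. Otherwise, Chebyshev's inequality gives $\Pr_{\epsilon'}(\mathcal E)\ge3/4$. The Cauchy-Schwarz inequality, applied to the likelihood ratio, then gives

$$
\Pr\nolimits_\epsilon(\mathcal E)\ge\frac9{16}\Big(1+\frac{(\epsilon'-\epsilon)^2}{\epsilon(1-\epsilon)}\Big)^{-n_i}\ge\frac9{16}\exp\Big(-\frac{72\nu\Delta+2}{\epsilon(1-\epsilon)}\Big).
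$$

These events are independent for different segments, and the bound follows. ∎

### C. Comparison with the law for regular chains

Theorems 1 and 2 together prove (1).

To compare waterfalls, take $p=\Delta$ and let $\Delta\to0$. The code of Theorem 1 is decoded with probability at least $1-\Delta$ at every erasure probability up to $\epsilon$. At $\epsilon+2\Delta$ it fails with probability tending to one, because its rate exceeds capacity by at least $\Delta$ and $n\Delta^2\to\infty$. Its waterfall therefore has width $O(\nu^{-1}\log^7\nu)$. The width predicted in [1] for regular chains is of order $\nu^{-1/2}$, up to logarithmic factors.

Longer chains are obtained by placing $T$ copies of the code in succession. This preserves the rate and the memory, and the failure probability is at most $Tp$. At fixed $\Delta$, it thus suffices for the memory to grow logarithmically with the chain length. Theorem 2 shows that logarithmic growth is also necessary.

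## VI. Conclusions and Future Work

We have shown that on the BEC, peeling decoding of a sparse, unpunctured parity-check matrix needs no more memory than ML decoding, up to a power of $\log(1/\Delta)$. The quadratic requirement predicted for regular chains is therefore not a limitation of the decoder itself. The saving is in memory, and the block length remains nearly quadratic in $1/\Delta$.

Several questions are left open. We do not know whether the logarithmic factors in (1) can be removed, and we have made no attempt to obtain useful constants. Our matrices have a small average row span but a large maximum span. Corollary 1 removes the long rows only by puncturing, and we do not know whether an unpunctured banded matrix can match (1). Finally, the proof relies on the monotonicity of erasure decoding, so other channels will need a different argument.

## Appendix A: The Local Checks

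Put $a=\lceil\log_2(9N_0/s_0)\rceil=O(J)$, and take $a$ groups of $16s_0$ rows. Each of the $N_0$ columns independently chooses one uniformly random row in each group.

Suppose that a set of $i\le s_0$ columns is a stopping set. Then in each group, at least $i/2$ of its columns choose a row already chosen by an earlier column of the set. For one group, this has probability at most

$$
2^i\Big(\frac{i}{16s_0}\Big)^{i/2}=\Big(\frac{i}{4s_0}\Big)^{i/2}.
$$

Since $a\ge2$, the expected number of nonempty stopping sets of size at most $s_0$ is at most

$$
\sum_{i=1}^{s_0}\Big[\frac{eN_0}{i}\Big(\frac i{4s_0}\Big)^{a/2}\Big]^i\le\sum_{i\ge1}\Big[\frac{eN_0}{s_0}2^{-a}\Big]^i\le\sum_{i\ge1}(e/9)^i<1.
$$

So some choice has no such stopping set. It has $16s_0a=O(\delta MJ)$ rows.

## Appendix B: Concentration of the Noise Averages

We prove Lemma 4. Fix a dyadic interval $I$ of order $j\le k$. From (2), (6) and the definition of $W$,

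$$
\frac{\Lambda J^2e^q}{M\ell}\le\eta^2,\qquad W\le2Je^q.\tag{14}
$$

In each part we bound an exponential moment by $e^{\theta^2\sigma^2}$ and take $\theta=\pm\sqrt\Lambda/\sigma$. This excludes deviations larger than $2\sigma\sqrt\Lambda$, except with probability $2e^{-\Lambda}$.

### A. Initial values

Let $X=M\sum_{u\in I}B_u(q)$, which has mean zero. By (5) and the inequality $e^x-1-x\le x^2e^{|x|}/2$,

$$
\log\mathbb Ee^{\theta X}\le\frac{\theta^2}2\,2^jM\sum_{w\ge1}\big(\ell e^{|\theta|}\big)^w.
$$

For $|\theta|\le e^{-q}/2$, we have $\ell e^{|\theta|}\le\min\{2\ell,\,1-e^{-q}/3\}$. The sum is then at most $6\ell e^q$, so we may take $\sigma^2=3\cdot2^jM\ell e^q$. By (14), the chosen $\theta$ lies in the permitted range, and

$$
\frac{2\sigma\sqrt\Lambda}{2^jM}\le\frac{2\sqrt3}{J}\,\eta\ell2^{-j/2}\le\eta\ell2^{-j/2}.
$$

This proves a) on $I$.

### B. Drift

Let $X(s)$ be the sum of $w_v^2$ over the light bits in $I$ of level at most $s$. This process has independent increments. We use $e^x-1-x\le x^2$ for $|x|\le1$, and $\sum_{w\ge1}\ell^w=\ell e^q$. For $|\theta|W^2\le1$, (5) gives

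$$
\log\mathbb Ee^{\theta(X(q)-\mathbb EX(q))}\le\theta^2\sigma^2,\qquad\sigma^2=2^jMW^2\ell e^q.
$$

By (14), the chosen $\theta$ satisfies $\theta^2W^4\le4\eta^2\le1$. Doob's maximal inequality gives $|X(s)-\mathbb EX(s)|\le2\sigma\sqrt\Lambda$ for all $s\le q$, except with probability $2e^{-\Lambda}$.

For $s\in Q$, we have $e^s-1\ge\ell e^q/2$. The average of $S_u(s)$ over $I$ therefore differs from its mean by at most

$$
\frac{4\sigma\sqrt\Lambda}{2^jM\ell e^q}\le8\eta2^{-j/2}.
$$

By (5), that mean is $1-(1-e^{-s})^W$. Since $J\ge32$,

$$
(1-e^{-s})^W\le e^{-J}\le\frac{2^{-J}}{32J}\le\eta2^{-j/2}.
$$

This proves b) on $I$.

### C. The martingale term

First reveal the positions and weights of all bits of level at most $q$. This determines $z^{(0)}$. At step $i$, reveal the levels of the light bits that exceed $[z_u^{(i)}]$ at their position $u$. By (8), this determines $z^{(i+1)}$.

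By induction on $i$, the unrevealed levels remain independent, each conditioned only to be at most its current value $[z_u^{(i)}]$. By (5), for $s'\le s$,

$$
\Pr(\zeta_v\le s'\mid\zeta_v\le s)=\exp\Big(-w_v\int_{s'}^s\frac{dr}{e^r-1}\Big).
$$

For an exponential variable $\xi$ of mean one, any $a\ge0$ and any real $\alpha$, direct integration gives

$$
\mathbb E\exp\big(\alpha\mathbf 1[\xi<a]-(e^\alpha-1)\min\{\xi,a\}\big)=1.
$$

Apply this identity at each step to each unrevealed light bit in $I$, with $\alpha=\theta w_v$. Writing $u(v)$ for the position of $v$, we find that

$$
Z_i=\prod_{v\text{ light in }I}\exp\Big(\theta w_v\,\chi_v\big([z^{(i)}_{u(v)}]\big)-(e^{\theta w_v}-1)\,a_v\big([z^{(i)}_{u(v)}]\big)\Big)
$$

is a martingale of mean one. The function $\chi_v$ is right-continuous and $a_v$ is continuous. So $Z_i$ converges to the same product $Z_\infty$ evaluated at $z^*$. Fatou's lemma gives $\mathbb EZ_\infty\le1$.

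On the event that b) holds on $I$, the average of $S_u$ over $I$ is at most $2$ throughout $Q$. On that event,

$$
\sum_{v\text{ light in }I}w_v^2\,a_v\big([z^*_{u(v)}]\big)\le WM\sum_{u\in I}\int_QS_u(r)\,dr\le2^jMW\ell=:\sigma^2.
$$

For $|\theta|W\le1$, it follows on the same event that

$$
\log Z_\infty\ge\theta M\sum_{u\in I}N_u([z_u^*])-\theta^2\sigma^2.
$$

By (14), the chosen $\theta$ satisfies $\theta^2W^2\le2\eta^2/J\le1$. Apply Markov's inequality to $Z_\infty$ for both signs of $\theta$. Outside a further event of probability $2e^{-\Lambda}$,

$$
\Big|2^{-j}\sum_{u\in I}N_u([z_u^*])\Big|\le\frac{2\sigma\sqrt\Lambda}{2^jM}\le2\sqrt{2/J}\,\eta\ell2^{-j/2}\le\eta\ell2^{-j/2}.
$$

This proves c) on $I$. The three parts fail on $I$ with total probability at most $6e^{-\Lambda}$. There are fewer than $2L$ dyadic intervals, so Lemma 4 follows. ∎
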